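# Robust Policy Iteration Is Not Strongly Polynomial at Any Fixed Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of iterations that policy iteration needs to compute the worst-case value of a policy in a robust Markov decision process (RMDP) with polyhedral uncertainty. For every rational discount factor in $(0,1)$, we construct a three-state RMDP with rewards in $\{0,1\}$ and $O(n)$ linear constraints on which it takes exactly $2^n$ iterations. Ye's strongly polynomial bound therefore does not extend to polyhedral action sets, even if linear optimization over these sets is free. The same instance gives an exponential lower bound for the Newton–Dinkelbach method in linear-fractional programming. We then determine the worst-case iteration count, up to a polynomial, in terms of the dimension, the subdeterminants, and the number of side constraints of the uncertainty sets. Finally, we show that every method that computes its trial values from $h$ stored minimizers needs $2^{\Omega(N/h)}$ minimizations on some two-state RMDP of input size $N$.

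## 1 Introduction

Policy iteration (Howard, 1960) solves a Markov decision process (MDP) by alternating between a linear system and a greedy update. Ye (2011) proved that, at fixed discount, its iteration count is polynomial in the numbers of states and actions, whatever the rewards and transition probabilities. His argument discards suboptimal actions one at a time, so it needs the actions to be listed.

In a robust MDP (Iyengar, 2005; Nilim and El Ghaoui, 2005), an adversary selects rewards and transitions from uncertainty sets. Evaluating a policy then amounts to solving the adversary's MDP, and robust policy iteration does so by an inner run of Howard's method. When the sets are given by linear constraints, the adversary's actions are the vertices of polytopes, and there may be exponentially many.

Polynomial bounds on the inner run are nevertheless known for $\ell_1$ and $\ell_\infty$ balls (Asadi et al., 2026a,b), and for interval, weighted $\ell_1$, and Wasserstein sets (Zhong and Ye, 2026a). Zhong and Ye also separate the two possible obstacles to a general theorem. One is the cost of minimizing over an uncertainty set, which is that of linear programming (LP). The other is a parameter $\mathsf G$ that controls the number of inner iterations, which they bound for each of their models. A strongly polynomial LP algorithm has since been announced (OpenAI, 2026), which leaves the second obstacle.

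> **Q1:** At fixed discount, is the number of iterations polynomial in the number of variables and constraints for every polyhedral RMDP?

Each known bound uses special features of one family of sets. This raises a second question.

> **Q2:** Which features of a polyhedral description determine the number of iterations?

### 1.1 Our contributions

We answer Q1 negatively and answer Q2 with bounds that match up to a polynomial. Below, $N$ counts variables and constraints, $L$ is the input bit length, and $S$ is the number of states.

- **An exponential lower bound.** At every fixed discount, policy evaluation can take $2^{\Omega(N)}$ iterations with three states and one action per state (Theorem 1). No ties occur in the run. The same holds for the Newton–Dinkelbach method and its look-ahead variant over a polyhedron with $O(N)$ constraints (Corollary 4).

- **The worst-case iteration count.** Suppose each uncertainty set is described by $d$ variables, an integer matrix with subdeterminants at most $H$, and $k\le d/2$ arbitrary side constraints. At fixed discount, the worst-case number of iterations per state is
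$$\left(d\binom dk\min\{2^d,\log_2 2H\}\right)^{\Theta(1)}$$
(Theorems 5 and 7). The upper bound is independent of the rewards, right-hand sides, and side-constraint coefficients. It is polynomial for all the models above and for intersections of any fixed number of them. Sets defined by $k$ moment constraints can require $(S/k)^{\Omega(k)}$ iterations (Proposition 8).

- **A lower bound for limited-memory methods.** Extrapolating from a few earlier policies cannot repair the algorithm. A method that stores $h$ minimizers needs $2^{\Omega(N/h)}$ minimizations, even with unlimited computation between them (Theorem 9).

### 1.2 Related work

**Lower bounds for policy iteration.** Exponential lower bounds for Howard's method are known for undiscounted criteria (Fearnley, 2010) and for discounts that tend to one (Hollanders et al., 2012), even with deterministic transitions (Zhong and Ye, 2026b). With listed actions, no such bound can hold at fixed discount (Ye, 2011; Hansen et al., 2013). We know of no earlier superpolynomial bound at fixed discount for polyhedral sets.

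**Algorithms for polyhedral RMDPs.** Suilen and Pérez (2026a) evaluate a policy by an LP, and Suilen and Pérez (2026b) solve the model in polynomial time for every discount. Zhong and Ye (2026a) reduce it to a single LP in strongly polynomial time at fixed discount. Given strongly polynomial LP, our lower bound separates their LP approach from their policy-iteration approach. None of our proofs uses the announced LP algorithm.

**Fractional programming and counting scales.** Radzik (1992) proved that the method of Dinkelbach (1967) takes a strongly polynomial number of steps over subsets of $\{0,1\}^d$. Dadush et al. (2020) introduced a look-ahead variant and extended such bounds to systems with two variables per inequality. Our upper bound combines the contraction argument of Zhong and Ye (2026a) with a form of Goemans's counting lemma (Radzik, 1998; see also Asadi et al., 2026a, Lemma 8). For $k=0$, it is an analogue for policy iteration of the theorem of Tardos (1986).

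**Extended formulations.** Polytopes with few facets can have exponentially large planar shadows (Amenta and Ziegler, 1999). This alone gives no lower bound, because policy iteration skips vertices. We start from the reflections of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011), and add inequalities that carry two convex functions through each reflection. Our use of doubly exponential coefficients follows the lower bound of Allamigeon et al. (2018) for interior-point methods.

**Notation.** Vectors and matrices are bold. We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. The set of distributions on $\mathcal S$ is $\Delta(\mathcal S)$, and $\nu(j)$ is the exponent of $2$ in the positive integer $j$.

## 2 Preliminaries

### 2.1 Polyhedral RMDPs and policy iteration

An RMDP has a state set $\mathcal S$ of size $S$, finite action sets with $A$ state-action pairs in total, and a rational discount $\gamma\in(0,1)$. Each pair $(s,a)$ has a nonempty compact set $\mathcal M_{sa}\subseteq\mathbb R\times\Delta(\mathcal S)$ of reward-transition pairs $(r,\mathbf p)$. This set is given by rational linear constraints, possibly with auxiliary variables. The input size $N$ is $S+A$ plus the total number of variables and constraints.

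Fix a deterministic policy $\pi$ and write $\mathcal M_s=\mathcal M_{s,\pi(s)}$. The worst-case value $\mathbf v^\pi$ is the fixed point of the monotone $\gamma$-contraction
$$[\mathscr T_\pi(\mathbf v)]_s=\min_{(r,\mathbf p)\in\mathcal M_s}\{r+\gamma\mathbf p^\top\mathbf v\}.\tag{1}$$

> **Algorithm 1** (Policy evaluation by policy iteration). Start with one pair from each $\mathcal M_s$. For $t=0,1,\ldots$:
> 1. Solve $(\mathbf I-\gamma\mathbf P^t)\mathbf u^t=\mathbf r^t$, where $\mathbf r^t$ and $\mathbf P^t$ collect the current pairs.
> 2. Replace each pair by a minimizer in (1) at $\mathbf v=\mathbf u^t$.
> 3. If $\mathscr T_\pi(\mathbf u^t)=\mathbf u^t$, return $\mathbf u^t$.

We count one iteration for each execution of Step 1. The iterates satisfy the standard inequalities
$$\mathbf v^\pi\le\mathbf u^{t+1}\le\mathscr T_\pi(\mathbf u^t)\le\mathbf u^t.\tag{2}$$
Let $T_\gamma$ be the least positive integer with $\gamma^{T_\gamma}<(1-\gamma)/2$. Robust policy iteration alternates Algorithm 1 with greedy updates of $\pi$, and calls it at most $1+(A-S)T_\gamma$ times. For these facts, see Zhong and Ye (2026a, Sections 3 and 4). Our lower bounds have one action per state, so Algorithm 1 is called once.

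### 2.2 Descriptions and examples

A set $\mathcal M$ has *type* $(d,k,H)$ if it is an affine image of a polyhedron
$$\mathcal X=\{\mathbf x\ge\mathbf 0:\ \mathbf A\mathbf x=\mathbf b,\ \mathbf B\mathbf x=\mathbf f\}\tag{3}$$
with the following properties. There are at most $d$ variables, $\mathbf B$ has at most $k$ rows, and $\mathbf A$ is an integer matrix whose square subdeterminants have absolute value at most the integer $H\ge1$. The data $\mathbf b,\mathbf B,\mathbf f$ and the affine map are arbitrary.

**Example 1 (Listed actions and intervals).** The convex hull of $d$ pairs has type $(d,0,1)$. An interval set with a fixed reward has type $(2S,0,1)$.

**Example 2 (Transport and moment constraints).** A Wasserstein ball is described by a transport plan with prescribed row sums and one budget, so it has type $(S^2+1,1,1)$. The same holds for weighted $\ell_1$ balls (Zhong and Ye, 2026a, Section 5.2). Any intersection of $k$ such balls or halfspaces with an interval set has a description with $d=O(kS^2)$, $k$ side constraints, and a $\{0,\pm1\}$ matrix $\mathbf A$. In that case $\log H=O(d\log d)$.

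## 3 An exponential lower bound

**Theorem 1 (Exponentially many iterations at fixed discount).** *Let $\gamma\in(0,1)$ be rational and $n\ge1$. There is a polyhedral RMDP with three states, one action per state, fixed rewards in $\{0,1\}$, and $N=O(n)$, in which only one state has an uncertain transition. Started from the uniform distribution at that state, Algorithm 1 takes exactly $2^n$ iterations, and every minimizing pair in Step 2 is unique. For fixed $\gamma$, the bit length is $L=O(n2^n)$.*

*Proof sketch.* With one unknown value, Algorithm 1 is Newton's method on a piecewise-linear function. It stops on every piece if consecutive breakpoints approach the root by a factor $q$, while every change of slope is much larger than $1/q$. We thus need a polygon that resembles the graph of a logarithm over $2^n$ scales. Section 3.1 describes such a polygon with $O(n)$ constraints, and Section 3.2 follows the run.

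### 3.1 A small formulation with exponentially many scales

Fix rationals $q\ge2$ and $\theta\in(0,1]$ with $q\theta^{2^n}\ge1$. Only $\theta=1$ is needed before Section 5. For $i\in[n]$, define
$$F_i(x,y)=\sum_{j=1}^{2^i-1}w_j\bigl(x-q^{\,j-2^{i-1}}y\bigr)_+,\qquad w_j=3^{\nu(j)}\theta^j.\tag{4}$$
The function $F_{i+1}$ contains two rescaled copies of $F_i$, so a direct recursion doubles the formulation at each level. We avoid this by representing $F_i(x,y)$ and $F_i(y,x)$ together, through the cone
$$\mathcal K_i=\{(x,y,\alpha,\beta):\ x,y\ge0,\ \alpha\ge F_i(x,y),\ \beta\ge F_i(y,x)\}.$$
Since $F_1(x,y)=\theta(x-y)_+$, six inequalities describe $\mathcal K_1$.

For $1\le i<n$, set
$$c=q^{2^{i-1}},\quad \eta=\theta^{2^i},\quad M=3^i\eta,\quad W=\sum_{j=1}^{2^i-1}w_j,\quad Z=\sum_{j=1}^{2^i-1}w_jq^{\,j-2^i}.$$
We have $W\le\sum_{j<2^i}3^{\nu(j)}=3^i-2^i$, $Z\le W/q$, and $q\eta\ge1$. Hence
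$$\eta W\le M,\qquad Z\le M.\tag{5}$$

**Lemma 2 (Doubling step).** *A point $(x,y,\alpha,\beta)$ lies in $\mathcal K_{i+1}$ if and only if some $(x',y',\alpha',\beta')\in\mathcal K_i$ satisfies*
$$\begin{aligned}
&x,y\ge0,\qquad x'\ge x,\qquad x'\ge y, && x'+y'/c=x+y,\\
&\alpha\ge\eta\alpha'+Wx-Zy+M(x-y), && \alpha\ge\beta'/c+(W+Z)(x'-y),\\
&\beta\ge\eta\alpha'+Wy-Zx+M(y-x), && \beta\ge\beta'/c+(W+Z)(x'-x).
\end{aligned}\tag{6}$$
*Consequently, $\mathcal K_n$ has an extended formulation with $4n$ variables and at most $9n$ constraints.*

*Proof.* Write
$$F^-(x,y)=F_i(x,y/c)=\sum_{j<2^i}w_j(x-q^{\,j-2^i}y)_+,\qquad F^+(x,y)=F_i(x,cy)=\sum_{j<2^i}w_j(x-q^jy)_+.$$
Both functions are nondecreasing in $x$ and nonincreasing in $y$. For $x,y\ge0$, termwise comparison gives:

- (a) $F^-(x,y)\ge Wx-Zy$, with equality if $x\ge y$.
- (b) $0\le F^+(x,y)\le W(x-y)_+$.
- (c) $F^-(x,y)\le F^-(x-\delta,y+\delta)+(W+Z)\delta$ for $\delta\ge0$.

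Since $w_{2^i}=M$ and $w_{2^i+j}=\eta w_j$ for $1\le j<2^i$, we have $F_{i+1}=F^-+M(x-y)_++\eta F^+$. By (a) and (b),
$$F_{i+1}(x,y)=\begin{cases}\eta F^+(x,y)+Wx-Zy+M(x-y),&x\ge y,\\ F^-(x,y),&x\le y.\end{cases}\tag{7}$$
Put $a=x'$ and $b=y'/c$. By homogeneity, the primed point lies in $\mathcal K_i$ exactly when
$$a,b\ge0,\qquad \alpha'\ge F^+(a,b),\qquad \beta'/c\ge F^-(b,a).$$
Exchanging $(x,\alpha)$ with $(y,\beta)$ preserves (6), so it suffices to examine the two constraints on $\alpha$.

**Every solution of (6) lies in $\mathcal K_{i+1}$.** Suppose $x\ge y$. From $a\ge x$ and $b\le y$ we get $\alpha'\ge F^+(x,y)$. The first constraint on $\alpha$ and (7) give $\alpha\ge F_{i+1}(x,y)$.

Suppose $x\le y$, and let $\delta=a-y=x-b\ge0$. The second constraint and (c) give
$$\alpha\ge F^-(x-\delta,y+\delta)+(W+Z)\delta\ge F^-(x,y)=F_{i+1}(x,y).$$

**Every point of $\mathcal K_{i+1}$ extends to a solution.** Take $a=\max\{x,y\}$, $b=\min\{x,y\}$, $\alpha'=F^+(a,b)$, and $\beta'=cF^-(b,a)$. This choice is symmetric in $x$ and $y$. We check that both lower bounds on $\alpha$ are at most $F_{i+1}(x,y)$.

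If $x\ge y$, the first equals $F_{i+1}(x,y)$. By monotonicity, (a), and (5), the second satisfies
$$\begin{aligned}F^-(y,x)+(W+Z)(x-y)&\le F^-(y,y)+(W+Z)(x-y)\\&=Wx-Zy+Z(x-y)\le F_{i+1}(x,y).\end{aligned}$$
If $x\le y$, the second equals $F^-(x,y)=F_{i+1}(x,y)$. By (a), (b), and (5), the first satisfies
$$\eta F^+(y,x)+Wx-Zy-M(y-x)\le(\eta W-M)(y-x)+F^-(x,y)\le F_{i+1}(x,y).$$
This proves the equivalence. Each level adds four variables and nine constraints. ∎

Now take $\theta=1$, and put $K=2^n-1$, $\kappa=q^{2^{n-1}-1}$, and $V=3^n-2^n$. Define
$$\Phi(z)=\frac{F_n(1,\kappa z)}V=\frac1V\sum_{j=1}^K3^{\nu(j)}(1-q^{\,j-1}z)_+,\qquad \mathcal D=\{(z,\varphi):0\le z\le1,\ \Phi(z)\le\varphi\le1\}.\tag{8}$$
The polygon $\mathcal D$ is described by the formulation of $\mathcal K_n$ together with $x=1$, $y=\kappa z$, $\alpha=V\varphi$, $z\le1$, and $\varphi\le1$.

The function $\Phi$ is convex, with $\Phi(0)=1$ and $\Phi(1)=0$. Let $z_j=q^{1-j}$ for $j\in[K]$, and let $z_{K+1}=0$. On $[z_{j+1},z_j]$, the slope of $\Phi$ is $-\sigma_j$, where $\sigma_j=V^{-1}\sum_{i\le j}3^{\nu(i)}q^{i-1}$. The weights $3^{\nu(i)}$, $i\in[K]$, are at least one and sum to $V<3^n$, so
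$$3^{-n}<\sigma_jz_j\le1,\qquad j\in[K].\tag{9}$$
These bounds do not depend on $q$, which is the property that the lower bounds use.

### 3.2 Proof of Theorem 1

Take $q=\lceil3^{n+1}/\gamma\rceil$.

**Lemma 3 (Location of the minimizer).** *Let $j\in[K]$ and $u>0$, and let $(z,\varphi)$ minimize $z+u\varphi$ over $\mathcal D$. Then $\varphi=\Phi(z)$. If $u\ge\gamma z_j/3$, then $z\ge z_{j+1}$. If $u<z_j$, then $z\le z_{j+1}$.*

*Proof.* Since $u>0$, we have $\varphi=\Phi(z)$. The convex function $z+u\Phi(z)$ has slope $1-u\sigma_i$ on $[z_{i+1},z_i]$.

Let $u\ge\gamma z_j/3$. For $j=K$, the claim is just $z\ge0$. For $j<K$, (9) gives $u\sigma_{j+1}\ge(\gamma q/3)z_{j+1}\sigma_{j+1}>1$, so the function is strictly decreasing on $[0,z_{j+1}]$.

If $u<z_j$, then $u\sigma_j<1$, so the function is strictly increasing on $[z_{j+1},1]$. ∎

*Proof of Theorem 1.* The states are $s$, $g$, and $o$. State $o$ is absorbing with reward zero. State $g$ has reward one and moves to $o$. State $s$ has reward zero, and its distribution on $(s,g,o)$ ranges over
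$$\left(\frac\varphi3,\ \frac z3,\ 1-\frac{\varphi+z}3\right),\qquad(z,\varphi)\in\mathcal D.$$
The uniform distribution corresponds to $(1,1)\in\mathcal D$. Under every choice, $g$ and $o$ have values one and zero, and $s$ has value
$$u(z,\varphi)=\frac{\gamma z}{3-\gamma\varphi}.\tag{10}$$
Thus $[\mathbf v^\pi]_s=0$, and Algorithm 1 stops exactly when it evaluates a pair with $z=0$. At current value $u$, Step 2 minimizes $\gamma(z+u\varphi)/3$ over $\mathcal D$.

Suppose the current pair has $z=z_j$ with $j\le K$. Then (10) gives $\gamma z_j/3\le u<z_j$. By Lemma 3, the next pair is uniquely $(z_{j+1},\Phi(z_{j+1}))$. The run therefore evaluates $z_1,z_2,\ldots,z_{K+1}$, which takes $2^n$ iterations. In the last one, $u=0$ and the unique minimizer is $(0,1)$.

Lemma 2 gives $N=O(n)$. Level $i$ of the formulation has $O(1)$ nonzero coefficients, each with $O(2^i\log q)$ bits, and $\kappa$ has $O(2^n\log q)$ bits. For fixed $\gamma$, we have $\log q=O(n)$, so $L=O(n2^n)$. ∎

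### 3.3 Consequences

**Initialization.** By Lemma 3, every start with $z\ge z_j$ takes at least $2^n-j+1$ iterations. Zhong and Ye (2026a) start from any minimizer at $\mathbf v=\mathbf 0$, which permits our start because rewards are fixed. Their bound of $\mathsf GT_\gamma+2$ iterations therefore forces $\mathsf G\ge(2^n-2)/T_\gamma$.

The start can also be forced. Give $g$ reward $2$ and give $s$ reward $-\gamma z/3$. Formula (10) and the objective in Step 2 are unchanged, and every minimizer at $\mathbf v=\mathbf 0$ now has $z=1$.

**Partial evaluation.** Keep the values at $g$ and $o$ exact, start at $u\ge\gamma/3$, and replace Step 1 by any number of updates $u\leftarrow\gamma(z+\varphi u)/3$ using pairs found so far. Each update moves $u$ toward the value (10) of its pair without passing it. By Lemma 3 and induction, after $j$ minimizations all pairs have $z\ge z_{j+1}$ and $u\ge\gamma z_{j+1}/3$. Value iteration and modified policy iteration thus also need $2^n-1$ minimizations to find the optimal pair from such a start.

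**Fractional programming.** To minimize a ratio $a(\mathbf x)/b(\mathbf x)$ of affine functions with $b>0$, the Newton–Dinkelbach method minimizes $a-\delta b$ at the current ratio $\delta$ and moves to the ratio $\delta'$ of the minimizer. The look-ahead variant of Dadush et al. (2020) moves to $\delta''=2\delta'-\delta$ instead when $\min(a-\delta''b)<0$.

**Corollary 4 (Newton–Dinkelbach method).** *There is a linear-fractional program with $O(n)$ variables and constraints, and with denominator in $[2,3]$, on which both methods take $2^n-1$ steps from the ratio of a feasible point.*

*Proof.* Take $\gamma=1/2$ and minimize (10) over the formulation of $\mathcal D$. Let $u_j=u(z_j,\Phi(z_j))$ and start at $u_1$. Since $a-\delta b=\gamma(z+\delta\varphi)-3\delta$, a standard step moves from $u_j$ to $u_{j+1}$. Moreover, $2u_{j+1}\le\gamma z_{j+1}<\gamma z_j/3\le u_j$. Hence $\delta''<0$, so $a-\delta''b>0$ and the look-ahead point is always rejected. ∎

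## 4 The worst-case number of iterations

The description in Theorem 1 has many constraints with very large coefficients. We now show that every slow instance must have this feature.

### 4.1 A general upper bound

**Theorem 5 (Iteration bound).** *Suppose every uncertainty set has type $(d,k,H)$ with $k\le d/2$. Put $D'=\binom dk$, $D=(d+1)^2D'$, and*
$$\Gamma=\min\{2^d,\ 8DD'\log_2(8DH)\}.$$
*For every policy, every initialization, and every choice among minimizers, Algorithm 1 takes at most $2+S\,\Gamma\,T_\gamma$ iterations.*

For fixed $k$ and $\gamma$, this is $O(Sd^{2k+2}\log(2dH))$, which is polynomial for the sets in Examples 1 and 2. For single norm balls and Wasserstein balls, the specialized bounds of Zhong and Ye (2026a) have smaller exponents.

We need Goemans's counting lemma in a form that passes to ratios.

**Lemma 6 (Integer combinations).** *Let $\mathbf y\in\mathbb R^D$ and $R=4DH$. The nonzero numbers $|\mathbf a^\top\mathbf y|$, for $\mathbf a\in\mathbb Z^D$ with $\|\mathbf a\|_\infty\le H$, are covered by fewer than $2D$ intervals of the form $(\lambda/R,\lambda]$.*

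*Proof.* Let $\lambda_1$ be the largest such number, and let $\lambda_{i+1}$ be the largest one not exceeding $\lambda_i/R$. We show that this process produces fewer than $2D$ numbers.

Otherwise, write $\lambda_i=\mathbf a_i^\top\mathbf y$ for $i\in[2D]$. The $R^{2D}$ sums $\sum_im_i\lambda_i$ with $m_i\in\{0,\ldots,R-1\}$ are distinct, because $(R-1)\sum_{l>i}\lambda_l<\lambda_i$. The integer vectors $\sum_im_i\mathbf a_i$ are therefore distinct. Their entries have absolute value at most $2DH(R-1)$, so there are at most $(R(R-1)+1)^D<R^{2D}$ of them, a contradiction. ∎

*Proof of Theorem 5.* Define the *gap* of $(r,\mathbf p)\in\mathcal M_s$ as $r+\gamma\mathbf p^\top\mathbf v^\pi-[\mathbf v^\pi]_s\ge0$. On the polyhedron (3), it is a bounded affine function $\mathbf a^\top\mathbf x+a_0$. The *scale* of a positive number $g$ is $\lfloor\log_2g\rfloor$.

**Scales of vertex gaps.** We claim that, at each state, the positive gaps at vertices of $\mathcal X$ have at most $\Gamma$ scales. There are at most $2^d$ vertices, so it remains to prove the second bound in $\Gamma$.

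Delete redundant equations, leaving $m\le d$ rows of $\mathbf A$ and $k'\le k$ rows of $\mathbf B$. By the Schur complement formula, the gap at a vertex with basis $J$ is
$$-\det\begin{pmatrix}\mathbf A_J&\mathbf b\\ \mathbf B_J&\mathbf f\\ \mathbf a_J^\top&-a_0\end{pmatrix}\Bigg/\det\begin{pmatrix}\mathbf A_J\\ \mathbf B_J\end{pmatrix}.$$

Expand the denominator along its last $k'$ rows. It is an integer combination of the at most $D'$ maximal minors of $\mathbf B$, with coefficients bounded by $H$.

Expand the numerator along its last $k'+1$ rows. Each complementary minor is either a minor of $\mathbf A$ or an integer combination of the entries of $\mathbf b$ with coefficients bounded by $H$. Hence the numerator is an integer combination, with coefficients bounded by $H$, of the products $b\mu$. Here $b$ is $1$ or an entry of $\mathbf b$, and $\mu$ is a maximal minor of $\left(\begin{smallmatrix}\mathbf B&\mathbf f\\ \mathbf a^\top&-a_0\end{smallmatrix}\right)$. There are at most $(m+1)\binom{d+1}{k'+1}\le D$ such products.

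Neither list of numbers depends on $J$. By Lemma 6, the positive vertex gaps lie in at most $4DD'$ intervals whose endpoints have ratio at most $(4DH)^2$. Each interval meets at most $2\log_2(8DH)$ scales, which proves the claim.

**Counting iterations.** This part follows Zhong and Ye (2026a, Section 4). Let $E_t=\|\mathbf u^t-\mathbf v^\pi\|_\infty$. Let $g_t$ be the largest gap of any minimizer at $\mathbf u^t$, over all states. The minimizers correspond to a face of the pointed polyhedron $\mathcal X$, so $g_t$ is a vertex gap.

By (2), $E_{t+1}\le\gamma E_t$. Since $\mathbf v^\pi\le\mathbf u^t$, a minimizer at $\mathbf u^t$ has gap at most $[\mathscr T_\pi(\mathbf u^t)-\mathbf v^\pi]_s$, so $g_t\le\gamma E_t$. The entries of $(\mathbf I-\gamma\mathbf P^{t+1})(\mathbf u^{t+1}-\mathbf v^\pi)$ are the gaps of the selected pairs, so $E_{t+1}\le g_t/(1-\gamma)$. Therefore, when $g_t>0$,
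$$g_{t+T_\gamma}\le\gamma^{T_\gamma}E_{t+1}\le\frac{\gamma^{T_\gamma}g_t}{1-\gamma}<\frac{g_t}2.$$
If the run had more than $2+S\Gamma T_\gamma$ iterations, then $E_{t+1}>0$ and $g_t>0$ for all $t\le S\Gamma T_\gamma$. The numbers $g_0,g_{T_\gamma},\ldots,g_{S\Gamma T_\gamma}$ would have $S\Gamma+1$ distinct scales, contradicting the claim. ∎

### 4.2 Matching lower bounds

Let $I_\gamma(d,k,H)$ be the supremum of the number of iterations divided by $S$. The supremum is over all runs of Algorithm 1 on RMDPs whose sets have type $(d,k,H)$.

**Theorem 7 (Worst-case iteration count).** *For each rational $\gamma\in(0,1)$, there are constants $c,C>0$ such that, for all $d\ge2$, $0\le k\le d/2$, and $H\ge1$,*
$$c\Lambda^c\le I_\gamma(d,k,H)\le C\Lambda^3,\qquad\Lambda=d\binom dk\min\{2^d,\log_22H\}.$$

The dependence on $k$ comes from trading constraints for variables in Lemma 2.

**Proposition 8 (Few side constraints and moment sets).** *There is an absolute integer constant $C_0$ with the following property. For all integers $m,\ell\ge1$ and $n=m\ell$, the polygon $\mathcal D$ has type $(m2^{C_0\ell},5m,1)$.*

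*Moreover, there is an RMDP with fixed rewards and at most $m2^{C_0\ell}+3$ states on which a run of Algorithm 1 takes $2^{m\ell}$ iterations. Its only uncertain transition ranges over a set $\{\mathbf p\in\Delta(\mathcal S):\mathbf B\mathbf p=\mathbf f\}$, where $\mathbf B$ has at most $5m+2$ rows.*

*Proof.* The formulation of $\mathcal D$ has blocks $\boldsymbol\zeta_1,\ldots,\boldsymbol\zeta_n\in\mathbb R^4$. The constraints of level $i$ involve only $\boldsymbol\zeta_i$ and $\boldsymbol\zeta_{i-1}$, and $(z,\varphi)$ is linear in $\boldsymbol\zeta_n$. Add a box around every block, large enough to contain a lift of each vertex of $\mathcal D$. By convexity, the projection remains $\mathcal D$.

Split the levels into $m$ groups of $\ell$ consecutive levels. Group $a$ defines a polytope with $O(\ell)$ constraints, hence with at most $2^{C_0\ell}$ vertices. Write its points as convex combinations of these vertices, with weight vector $\boldsymbol\lambda_a\ge\mathbf 0$. Consecutive groups share a single block, and no other groups share variables. The system is thus equivalent to the $m$ equations $\mathbf 1^\top\boldsymbol\lambda_a=1$ and $4(m-1)$ equations identifying the shared blocks. This proves the first assertion.

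For the second, add to the RMDP of Theorem 1 one absorbing zero-reward state for each weight $\lambda$. State $s$ moves there with probability $\lambda/(3m)$. These probabilities total $1/3$, which we take from the probability of moving to $o$. Two more equations express the probabilities of $s$ and $g$ in terms of the weights. Formula (10) and the objective in Step 2 are unchanged, so a run started at $z=1$ takes $2^n$ iterations. ∎

With $\ell=1$, this gives $2^{\Omega(S)}$ iterations for a set with $O(S)$ constraints and no auxiliary variables.

*Proof of Theorem 7.* The upper bound follows from Theorem 5, since $\Gamma=O(\Lambda^3)$. For the lower bound, it suffices to bound $I_\gamma$ below by a constant times a fixed positive power of each of the three factors of $\Lambda$. A factor that is bounded by a constant needs no argument. We use the three-state RMDP of Theorem 1 with three descriptions of $\mathcal D$.

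**The factor $d$.** The polygon $\mathcal D$ has $2^n+1$ vertices, so it has type $(2^n+1,0,1)$. Hence $I_\gamma=\Omega(d)$.

**The factor $\min\{2^d,\log_22H\}$.** Put the formulation of Lemma 2 in standard form and clear denominators. The integer matrix has $O(n)$ rows and columns, and its entries have $O(n2^n)$ bits. Its subdeterminants therefore have $O(n^22^n)=O(4^n)$ bits. For a constant $C_1$, we obtain $I_\gamma\ge2^n/3$ whenever $d\ge C_1n$ and $\log_22H\ge C_14^n$. The largest such $n$ gives the required bound.

**The factor $\binom dk$.** If $k<5$, then $\binom dk\le d^4$ and the first case applies. Assume $k\ge5$ and $d\ge2^{C_0}$, and take
$$m=\min\{\lfloor k/5\rfloor,\lfloor d/2^{C_0}\rfloor\},\qquad\ell=\lfloor C_0^{-1}\log_2(d/m)\rfloor.$$
Both are positive, with $m=\Omega(k)$ and $\ell=\Omega(\log(5d/k))$. Proposition 8 gives $I_\gamma\ge2^{m\ell}/3$. Since $\binom dk\le(5d/k)^k$, this completes the proof. ∎

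## 5 A lower bound for limited-memory methods

In Theorem 1, one could guess the limit from a few iterates. We now hide the limit, so that no rule based on a few minimizers can find it.

Consider two states $s$ and $o$, with one action each, where $o$ is absorbing with reward zero. The uncertainty set at $s$ is a polygon of pairs $(r,p)$, where $p$ is the probability of staying at $s$. Given a trial value $u$, an oracle returns a vertex minimizing $r+\gamma pu$. This is the minimization in (1) with $u=[\mathbf v]_s-[\mathbf v]_o$.

An *$h$-memory method* has a finite set of control states. Its configuration consists of a control state and a list of at most $h$ pairs, initially empty. Each trial value, and the final output, is an arbitrary function of the configuration. After each answer, the method chooses a new control state and a new list, drawn from the old list and the answer, in any way.

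The method may depend on $N$, and its control set may be large enough to record the outcome of every comparison it makes within a given budget. Policy iteration has $h=1$. The definition also covers arbitrary extrapolation from $h$ policy values and cutting-plane rules based on $h$ cuts.

**Theorem 9 (Memory and oracle calls).** *Let $\gamma\in(0,1)$ be rational, $h\ge1$, and $n\ge2$. For every $h$-memory method, there is a rational two-state RMDP with $N=O(hn)$ on which the method cannot output the value of $s$ with fewer than $2^n-2$ oracle calls.*

A polynomial number of calls therefore requires $h=\Omega(N/\log N)$, although only one number is unknown.

*Proof.* We use $K,\kappa,\Phi,z_j$ from Section 3.1, with an integer $q\ge\max\{2,h^{2^n}\}$ to be chosen at the end. The constants $B_1,B_2,B_3$ below depend only on $\gamma,h,n$.

**Step 1. The instances.** For $l\in[h]$, let $F_n^{(l)}$ be the function (4) with $\theta=\theta_l=1/l$. On $[z_K,1]$, define
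$$\psi(z)=\Phi(z_K)-\Phi(z),\qquad R_l(z)=\frac{F_n^{(l)}(\kappa z,1)}\kappa=\sum_{i=1}^K3^{\nu(i)}\theta_l^{\,i}(z-z_{K+1-i})_+.$$
For $\boldsymbol\xi\in[1,2]^h$, put $R_{\boldsymbol\xi}=\sum_l\xi_lR_l$. The function $\psi$ is concave and $R_{\boldsymbol\xi}$ is convex. Both vanish at $z_K$, are strictly increasing, and are affine between consecutive points $z_j$. Also $\psi\le1$ and $R_{\boldsymbol\xi}(z)\le B_1z$, where $B_1=2h3^n$. By Lemma 2, the polygon
$$\mathcal D_{\boldsymbol\xi}=\{(a,b):\ 0\le a\le\psi(z),\ R_{\boldsymbol\xi}(z)\le b\le B_1\ \text{ for some }z\in[z_K,1]\}$$
has a formulation of size $O(hn)$.

For $\boldsymbol\omega=(\rho,\boldsymbol\xi^+,\boldsymbol\xi^-)\in[1,2]^{2h+1}$, let the uncertainty set consist of the pairs
$$p=\frac{1-a^++a^-}2,\qquad r=(1-\gamma p)\rho+\frac\gamma2(b^++b^-),\qquad(a^\pm,b^\pm)\in\mathcal D_{\boldsymbol\xi^\pm}.$$
Writing $e=u-\rho$, we have
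$$r+\gamma pu=\rho+\frac\gamma2\bigl[e+(b^+-ea^+)+(b^-+ea^-)\bigr].\tag{11}$$
At $e=0$, the minimum is $\rho$, attained only when $a^\pm=b^\pm=0$. Thus the value of $s$ is $\rho$.

For $e>0$, a minimizer has $(a^-,b^-)=(0,0)$ and $(a^+,b^+)=(\psi(z),R_{\boldsymbol\xi^+}(z))$ for some $z$. If the pair is a vertex, then $z$ is one of the $z_j$. The case $e<0$ is symmetric. Every answer is therefore one of the pairs
$$p_{\pm,j}=\frac{1\mp\psi(z_j)}2,\qquad r_{\pm,j}=(1-\gamma p_{\pm,j})\rho+\frac\gamma2R_{\boldsymbol\xi^\pm}(z_j),\qquad j\in[K].\tag{12}$$
We call $(\pm,j)$ its *label* and $j$ its *depth*. Both labels of depth $K$ give the optimal pair. Each $p_{\pm,j}$ is independent of $\boldsymbol\omega$, and each $r_{\pm,j}$ is a linear form in $\boldsymbol\omega$.

**Step 2. A deep answer requires an accurate query.** Suppose the answer at $u$ has depth greater than $j$. For $e\ne0$, compare it in (11) with the pair of depth $j$ whose sign is that of $e$. This gives
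$$|e|\bigl(\psi(z_j)-\psi(z_{j+1})\bigr)\le B_1z_j.$$
By (9), $\psi(z_j)-\psi(z_{j+1})=\sigma_j(z_j-z_{j+1})\ge3^{-n}/2$. With $B_2=2\cdot3^nB_1$, we conclude that
$$\text{an answer of depth greater than }j\text{ requires }|u-\rho|\le B_2z_j.\tag{13}$$

**Step 3. Stored pairs leave the value undetermined.** Fix $j\le K-1$ and a list of at most $h$ labels of depth at most $j$. We claim that, for all large $q$, there is a rational vector $\boldsymbol\delta\in\mathbb R^{2h+1}$ such that

- its $\rho$-coordinate is $z_j$, and $\|\boldsymbol\delta\|_\infty\le B_3$;
- every linear form $r_{\pm,i}$ in the list vanishes at $\boldsymbol\delta$.

The two signs involve separate coordinates, so consider one sign. Let $m\le h$ be the number of its distinct depths in the list. By (12), for each such depth $i$ we must solve
$$\sum_{l=1}^h\delta_l\,\frac{R_l(z_i)}{z_i}=-\frac2\gamma(1-\gamma p_{\pm,i})\frac{z_j}{z_i}.\tag{14}$$
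The right-hand sides have absolute value at most $2/\gamma$. As $q\to\infty$,
$$\frac{R_l(z_i)}{z_i}\longrightarrow P_{K-i}(\theta_l),\qquad\text{where }P_w(\theta)=\sum_{a=1}^w3^{\nu(a)}\theta^a.$$
The $m$ degrees $K-i$ are distinct and positive, so a nontrivial linear combination of these polynomials is nonzero. Its coefficient of $\theta^a$, divided by $3^{\nu(a)}$, is constant on each of $m$ consecutive ranges of $a$ and zero afterward. It thus has at most $m-1$ sign changes. By Descartes's rule of signs, it cannot vanish at all $h$ positive numbers $\theta_l$.

The limiting matrix of (14) therefore has a nonsingular $m\times m$ submatrix. For large $q$, the corresponding rational submatrix has a bounded inverse, which gives a bounded rational solution. There are finitely many lists, so one constant $B_3$ serves for all of them.

**Step 4. Choosing the instance.** Consider a depth $j\le K-1$, an ordered list of labels as in Step 3, a control state, and either the query function or the output function. These choices define a number $f(\boldsymbol\omega)$ that depends on $\boldsymbol\omega$ only through the listed pairs. Call $\boldsymbol\omega$ *bad* for these choices if
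$$|f(\boldsymbol\omega)-\rho|\le B_2z_{j+1}.$$
The number of choices is finite and independent of $q$.

For each choice, put $\boldsymbol\delta'=3B_2\boldsymbol\delta/q$, whose $\rho$-coordinate is $3B_2z_{j+1}$. Let $Q$ be a common denominator of all these vectors. Draw $\boldsymbol\omega$ uniformly from the points of $Q^{-1}\mathbb Z^{2h+1}$ in $[1,2)^{2h+1}$.

Let $\mathcal E$ be the set of bad points for one choice. Two points of $\mathcal E$ cannot differ by a nonzero integer multiple of $\boldsymbol\delta'$. They would have the same $f$, while their values of $\rho$ would differ by at least $3B_2z_{j+1}$. Hence the translates $\mathcal E+a\boldsymbol\delta'$, for integers $0\le a<q/(3B_2B_3)$, are disjoint. They consist of grid points in $[0,3)^{2h+1}$, so
$$\Pr[\boldsymbol\omega\in\mathcal E]\le\frac{3^{2h+2}B_2B_3}q.$$
For large $q$, a union bound gives a rational $\boldsymbol\omega$ that is bad for no choice.

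**Step 5. The run.** On this instance, suppose all stored pairs have depth at most $j\le K-1$. Then the output differs from $\rho$, and the next query satisfies $|u-\rho|>B_2z_{j+1}$. By (13), its answer has depth at most $j+1$.

The empty list satisfies this condition with $j=1$. After $t$ calls, all stored pairs thus have depth at most $t+1$. A correct output requires $t\ge K-1=2^n-2$. ∎

## 6 Concluding remarks

A fixed discount does not make policy iteration strongly polynomial on polyhedral uncertainty sets. The worst-case iteration count is governed by the dimension, the subdeterminants, and the number of side constraints. The exact exponents in Theorem 7 remain to be determined.

**Dependence on the bit length.** Our hard instances have exponentially long coefficients, as they must. After clearing denominators, every description has type $(O(N),0,2^{O(NL)})$, so Theorem 5 gives at most $\mathrm{poly}(N)\cdot L$ iterations at fixed discount. Theorem 1 gives $\Omega(L/\log L)$ iterations with $N=O(\log L)$, which matches this bound up to a polylogarithmic factor.

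**Scope of the lower bounds.** The bounds concern the adversary's iteration, and they apply equally to strategy iteration in turn-based games with polyhedral action sets. They do not apply to algorithms that evaluate a policy by solving an LP built from the constraints. Theorem 9 also leaves out methods that carry real-valued summaries of all earlier answers.

### AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been independently refereed or machine-checked.
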